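# LIMITS OF CONDITIONAL DENSITY ESTIMATION FROM CENSORED ERGODIC GAUSSIAN CURVES UNDER A CONDITIONAL SMALL BALL HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## Abstract

Rouane, Ayad, Laksaci and Rahmani gave almost complete rates for the conditional density and mode of a censored response, given a functional covariate from an ergodic process. We determine how far these rates can be improved under their conditional small ball hypothesis. The covariate is Gaussian, with regularly decaying eigenvalues of order $j^{-\alpha}$, $\alpha>1$, and the results hold at almost every target curve. The almost complete rate $(\log n)^{-(\alpha-1)/2}$ cannot be improved by any estimator, even if the density is locally affine in the covariate. For almost sure convergence and convergence in probability, the best rate valid for all such processes is smaller by exactly the factor $(\log\log n)^{-(\alpha-1)/\alpha}$. It is the same for affine models as for models with any smoothness above one. The optimal rates for the mode are the square roots of these two rates.

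AMS Subject Classification: 62G05, 62G20, 62R10; Secondary: 62N01, 60G10.

Key words and phrases: Ergodic data, Gaussian covariate, censored data, conditional density, conditional mode, lower bounds, almost complete convergence.

## 1. Introduction and Motivations

Consider a stationary ergodic sequence $(X_i,Y_i)_{i\ge1}$, where $X_i$ belongs to a separable Hilbert space $\mathcal F$ and $Y_i$ is a lifetime. Write $f^z$ for the density of $Y_i$ given $X_i=z$. The lifetimes are censored by i.i.d. times $C_i$ with survival function $\bar G$, so the observations are
$$(X_i,T_i,\delta_i),\qquad T_i=\min(Y_i,C_i),\quad \delta_i=\mathbf 1_{\{Y_i\le C_i\}}.$$
For a fixed curve $x$, we want to estimate $f^x$ and its mode $\Theta(x)$.

Rouane et al. [16] treat this problem by local linear fitting. In the line of Laïb and Louani [12] and Ayad et al. [1], they replace mixing conditions by a hypothesis on the conditional probabilities of balls centred at $x$. Suppose that $X_1$ is Gaussian with eigenvalues of order $j^{-\alpha}$, that $x$ is a typical curve, and that the model is Lipschitz. Their Theorems 1 and 2 then give the almost complete rates $\rho_n$ for the density and $\rho_n^{1/2}$ for the mode, where
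$$\rho_n=(\log n)^{-(\alpha-1)/2}.$$
The usual purpose of a local linear fit is to remove the first order bias. One may therefore hope for $\rho_n^2$ in twice differentiable models, and for much more in linear ones.

We show that no estimator achieves this under the same dependence hypothesis. In the almost complete sense $\rho_n$ is optimal, even for models that are affine near $x$. Almost surely and in probability, the optimal rate is
$$\rho_n^*=\rho_n\,(\log\log n)^{-(\alpha-1)/\alpha}.$$
For Brownian curves the two rates are $(\log n)^{-1/2}$ and $(\log n\,\log\log n)^{-1/2}$.

The lower bounds come from an ergodic sequence with the prescribed Gaussian marginal and with i.i.d. distances to $x$. For very long periods, all its terms lie exactly on a random hyperplane that misses $x$. The sequence depends on $x$ and on the rate to be excluded, but not on the estimator.

For independent curves, logarithmic lower bounds are due to Mas [14] and to Chagny and Roche [5]. They concern classes of finite smoothness. Polynomial rates are available for linear models (Cai and Hall [4]), and for supersmooth models with rapidly decaying eigenvalues (Jirak et al. [10]). For ergodic data, Györfi, Morvai and Yakowitz [9] and Nobel [15] proved that universally consistent procedures do not exist. Their classes of processes have no conditional small ball restriction. In our setting consistency holds, and the question is the exact rate. We know of no earlier lower bound for smooth or linear models that exploits the dependence allowed in [16].

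Our upper bound combines kernel estimators over several bandwidths. This device is used by Cheng et al. [6] and, for independent curves, by Birke and Greger [2]. Here the number of bandwidths grows with $n$. The passage to a single fixed model through a multiscale prior follows the method of individual lower bounds in [8, Chapter 3].

Section 2 defines the estimators. Section 3 gives the hypotheses and the theorems, with their applications to the mode. The lemmas are proved in the Appendix. No theorem of [16] is used in the proofs.

## 2. Estimator Construction

To fix notation, the density is estimated on $\mathcal C=[1,2]$, and $\|\cdot\|_\infty$ is the supremum over $\mathcal C$. Let $J$ be a Lipschitz probability density supported in $[-1,1]$. Put $g=(\log n)^{-\alpha}$, $J_g=g^{-1}J(\cdot/g)$, and
$$K_h(z)=e^{-\|z-x\|^2/(2h^2)}\,\mathbf 1\{\|z-x\|^2\le 2h^2\log n\}.$$
With $\bar G_n$ the Kaplan–Meier estimator of $\bar G$, and $0/0=0$, define
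$$\widehat f_h(y)=\frac{\sum_{i\le n}K_h(X_i)\,\delta_i\,\bar G_n(T_i)^{-1}J_g(y-T_i)}{\sum_{i\le n}K_h(X_i)}.\tag{1}$$
The basic bandwidth is $h_n=h_0(\log n)^{-\alpha/2}$, where $h_0$ is a sufficiently large constant.

For the second estimator, let $M=\lceil\vartheta\log\log n\rceil$, where $\vartheta>0$ is a small constant. When $n$ is a power of two, set
$$\widehat f^{\,*}_n=\sum_{l=1}^Mw_l\,\widehat f_{Mh_n/l},\qquad w_l=\Big(\frac{2l}{M(M+1)}\Big)^2\prod_{\substack{1\le m\le M\\ m\ne l}}\frac{l+m}{l-m}.\tag{2}$$
For other $n$, use the estimator computed at the largest power of two below $n$. Let $\widehat\Theta_n$ and $\widehat\Theta_n^*$ be the smallest maximizers of $\widehat f_{h_n}$ and $\widehat f_n^{\,*}$ on $\mathcal C$.

## 3. Asymptotic Theory

### 3.1. Pointwise almost complete convergence

The letters $c,C$ denote positive constants that may change. We write $V_n=O_{a.co.}(r_n)$ if $\sum_n\mathbb P(|V_n|>Cr_n)<\infty$ for some $C$. Let $\mathfrak F_i=\sigma((X_j,Y_j):j\le i)$, $\mathcal G_i=\mathfrak F_i\vee\sigma(X_{i+1})$ and $\phi_x(r)=\mathbb P(\|X_1-x\|<r)$.

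**(H.1)**

(i) $(X_i,Y_i)$ is stationary and ergodic, and $\mathbb P(\|X_i-x\|<r\mid\mathfrak F_{i-1})=\phi_x(r)$ for all $i$ and $r>0$.

(ii) Given $\mathcal G_{i-1}$, the variable $Y_i$ has density $f^{X_i}$.

(iii) The $C_i$ are nonnegative, i.i.d. and independent of $(X_i,Y_i)_{i\ge1}$. The function $\bar G$ is continuous and $\bar G(3)>0$.

**(H.2)**

(i) The law $\mu$ of $X_1$ is centred Gaussian. Its covariance has an orthonormal eigenbasis $(e_j)$, with positive nonincreasing eigenvalues $\lambda_j=\lambda j^{-\alpha}(1+O(j^{-1/2}))$, where $\lambda>0$ and $\alpha>1$. We write $z_j=\langle z,e_j\rangle$.

(ii) The scores $\chi_j=x_j/\sqrt{\lambda_j}$ satisfy $\sum_{j\le N}\chi_j^2\le CN$. For all large $N$, the interval $[N,N+\sqrt N)$ contains at least $c\sqrt N$ indices with $|\chi_j|\le1$, and at least $c\sqrt N$ with $1<|\chi_j|\le2$.

**(H.3)** The density $f^x$ is Lipschitz, and $\inf_z\int_3^\infty f^z>0$. There are $b\in(0,1]$ and a bounded measurable map $A:\mathbb R\to\mathcal F$ such that, for all $y$ and $\|z-x\|\le1$,
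$$|f^z(y)-f^x(y)-\langle A(y),z-x\rangle|\le C\|z-x\|^{1+b}.$$

**(H.4)** On $\mathcal C$, the function $f^x$ is twice continuously differentiable and has a unique maximizer $\Theta(x)$. This point is interior, and $(f^x)''(\Theta(x))<0$.

An *affine model* is a family $(f^z)$ satisfying (H.3) with zero remainder, and (H.4).

An *admissible design* is a stationary sequence $(X_i)$ with marginal $\mu$, mixing in the sense of ergodic theory, such that $\|X_i-x\|$ is independent of $(X_1,\dots,X_{i-1})$. Given such a design and a model, we draw $Y_i$ from $f^{X_i}$ using fresh independent randomness, and we censor as in (H.1)(iii). Then (H.1) holds.

In the lower bounds, an estimator may use the uncensored lifetimes. It may also know $x$, $\bar G$ and the whole law of the design.

**Remarks on the hypotheses**

Hypothesis (H.1)(i) is equivalent to the dependence hypothesis of [16]. There, the conditional probability is bounded by a deterministic $\phi_{i,x}(r)$, whose Cesàro means tend to $\phi_x(r)$ for each $r$. Our condition gives this with $\phi_{i,x}=\phi_x$. Conversely, the essential supremum of the conditional probability is at least $\phi_x(r)$, and it is nondecreasing in $i$ by stationarity. The Cesàro condition forces it to equal the mean $\phi_x(r)$, so the conditional probability is constant.

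Hypothesis (H.2)(i) holds for Brownian motion and the Brownian bridge in $L^2[0,1]$, with $\alpha=2$. Hypothesis (H.2)(ii) holds for $\mu$-almost every $x$, by the strong law, Hoeffding's inequality and the Borel–Cantelli lemma. Summation by parts and comparison with an integral give, for $0<h\le1$,
$$\sum_j\frac{x_j^2}{h^2+\lambda_j}\le C\sum_j\frac{\lambda_j}{h^2+\lambda_j}\le C\sum_j\log\Big(1+\frac{\lambda_j}{h^2}\Big)\le Ch^{-2/\alpha}.\tag{3}$$

Hypothesis (H.3) implies the Hölder condition of [16] with both exponents equal to one. As there, smoothness in $y$ is required only at $z=x$.

**Theorem 1.** *Assume* (H.2).

(i) *Under* (H.1) *and* (H.3), $\|\widehat f_{h_n}-f^x\|_\infty=O_{a.co.}(\rho_n)$.

(ii) *Let $0<r_n=o(\rho_n)$. There is an admissible design such that, for every sequence of estimators $\widetilde f_n$, there is an affine model under which $\|\widetilde f_n-f^x\|_\infty$ is not $O_{a.co.}(r_n)$.*

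***Proof of Theorem 1.*** We use three lemmas. Let $m_h\in\mathcal F$ have coordinates $-x_jh^2/(h^2+\lambda_j)$.

**Lemma 1.** *Assume* (H.1)–(H.3). *Let $n$ be large and $h\in[h_n,Mh_n]$. With probability at least $1-\exp(-n^c)$,*
$$\|\widehat f_h-f^x\|_\infty\le Ch\sqrt{\log n}.\tag{4}$$
*With probability at least $1-(\log n)^{-3}$,*
$$\|\widehat f_h-f^x-J_g*\langle A,m_h\rangle\|_\infty\le Ch(\log n)^{1/8}+C\big(h\sqrt{\log n}\big)^{1+b}.\tag{5}$$

The next two lemmas involve integers $n_1<n_2<\cdots$ and cover two cases:

- case (a): $\varepsilon_n=\rho_n$ and $p_k=n_k^{-1/2}$;
- case (b): $\varepsilon_n=\rho_n^*$ and $p_k=1-2^{-k}$.

**Lemma 2.** *Assume* (H.2). *There are constants $c,C,\Gamma_1,\Gamma_2,\dots$, depending only on $\mu$ and $x$, with the following property. In either case, if $(n_k)$ increases fast enough, there is an admissible design and, for each $k$, there are*

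- *a nonrandom unit vector $a_k$ with $c\varepsilon_{n_k}\le\Delta_k:=\langle a_k,x\rangle\le1/64$;*
- *a nonrandom probability vector $(\beta_{k,j})_j$ and a number $\gamma_k\in(0,\Gamma_k]$;*
- *random signs $(\zeta_{k,j})_j$ and an event $\Omega_k$ with $\mathbb P(\Omega_k)\ge p_k-Cn_k^{-2}$,*

*such that on $\Omega_k$ the function*
$$P_k(z)=\langle a_k,z\rangle+\gamma_k\sum_j\zeta_{k,j}\beta_{k,j}(z_j-x_j)\tag{6}$$
*vanishes at $X_1,\dots,X_{2n_k}$.*

**Lemma 3.** *For the design of Lemma 2, there is a probability distribution $\Pi$ on affine models such that, for all estimators $\widetilde f_n,\widetilde\Theta_n$ and all $n\le2n_k$,*
$$\int\mathbb P_f\Big(\min\big\{\|\widetilde f_n-f^x\|_\infty,\ |\widetilde\Theta_n-\Theta(x)|^2\big\}\le c_k\varepsilon_{n_k}\ \Big|\ \Omega_k\Big)\,\Pi(df)\le6\cdot2^{-k}.\tag{7}$$
*The constants $c_k>0$ do not depend on the sequence $(n_k)$.*

Part (i) is (4) with $h=h_n$.

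For (ii), use case (a). Choose $n_k$ so large that $kr_n\le c_k\rho_n$ for all $n\ge n_k$. Let $q_k(f)$ be the average, over $n_k\le n<2n_k$, of the conditional probability in (7). Since $\int\sum_kq_k\,d\Pi<\infty$, we have $q_k(f)\to0$ for $\Pi$-almost every $f$. For such a model,
$$\sum_{n_k\le n<2n_k}\mathbb P_f\Big(\min\big\{\|\widetilde f_n-f^x\|_\infty,|\widetilde\Theta_n-\Theta(x)|^2\big\}>kr_n\Big)\ge n_k\mathbb P(\Omega_k)(1-q_k(f))\to\infty.\tag{8}$$
This proves (ii). □

#### 3.1.1. Application to conditional mode

**Theorem 2.** *Assume* (H.2).

(i) *Under* (H.1), (H.3) *and* (H.4), $|\widehat\Theta_n-\Theta(x)|=O_{a.co.}(\rho_n^{1/2})$.

(ii) *Let $0<r_n=o(\rho_n)$. For the design of Theorem 1 and every sequence of estimators $\widetilde\Theta_n$, there is an affine model under which $|\widetilde\Theta_n-\Theta(x)|$ is not $O_{a.co.}(r_n^{1/2})$.*

***Proof of Theorem 2.*** By (H.4), $f^x(\Theta(x))-f^x(y)\ge c|y-\Theta(x)|^2$ on $\mathcal C$. As in [16], any maximizer $\widehat\Theta$ of a function $\widehat f$ on $\mathcal C$ therefore satisfies
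$$|\widehat\Theta-\Theta(x)|^2\le C\|\widehat f-f^x\|_\infty.\tag{9}$$
This gives (i). Part (ii) follows from (8). □

### 3.2. Almost sure convergence and convergence in probability

**Theorem 3.** *Assume* (H.2).

(i) *Under* (H.1) *and* (H.3), *if $\vartheta\log9<\min\{3/8,\ b(\alpha-1)/2\}$, then $\|\widehat f_n^{\,*}-f^x\|_\infty=O(\rho_n^*)$ almost surely.*

(ii) *Let $0<r_n=o(\rho_n^*)$. There are an admissible design and integers $n_k\uparrow\infty$ such that, for every sequence of estimators $\widetilde f_n$, there is an affine model under which*
$$r_{n_k}^{-1}\|\widetilde f_{n_k}-f^x\|_\infty\to\infty\quad\text{almost surely}.$$
*In particular, the error is not $O_{\mathbb P}(r_n)$.*

***Proof of Theorem 3.*** We need the following properties of the weights in (2).

**Lemma 4.** *Let $F(s)=\sum_{l\le M}w_l/(1+l^2s)$. Then $\sum_lw_l=1$, $\sum_l|w_l|\le9^M$, and $0\le F(s)\le\min\{1,4/(M^4s)\}$ for $s>0$.*

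Let $n$ be a power of two and put $h'=h_n/M$. The vector $\sum_lw_lm_{Mh_n/l}$ has coordinates $-x_jF(\lambda_j/(Mh_n)^2)$. By Lemma 4 and (3), its squared norm is at most
$$\sum_jx_j^2\min\Big\{1,\frac{4h'^2}{\lambda_j}\Big\}\le8h'^2\sum_j\frac{x_j^2}{h'^2+\lambda_j}\le Ch'^{\,2-2/\alpha}\le C(\rho_n^*)^2.$$
Apply (5) to the $M$ bandwidths. Outside an event of probability at most $M(\log n)^{-3}$,
$$\|\widehat f_n^{\,*}-f^x\|_\infty\le C\rho_n^*+C9^M\big\{M\rho_n(\log n)^{-3/8}+(M\rho_n)^{1+b}\big\}.$$
The last term is $o(\rho_n^*)$ by the choice of $\vartheta$. The exceptional probabilities are summable over powers of two, and $\rho_{2n}^*\sim\rho_n^*$. This proves (i).

For (ii), use case (b), with $kr_{n_k}\le c_k\rho^*_{n_k}$. At $n=n_k$, the event in (7) has unconditional probability at most $7\cdot2^{-k}+Cn_k^{-2}$ after averaging over $\Pi$. By Fubini's theorem and the Borel–Cantelli lemma, for $\Pi$-almost every $f$ it almost surely occurs only finitely often. □

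**Remark 1.** Both lower bounds also hold for estimating $m(x)$ in the functional linear regression $Y_i=m(X_i)+\epsilon_i$, where $m$ is continuous and affine and the errors are i.i.d. standard normal, independent of the design. See the end of Section 4.3.

For independent curves the situation is very different. The estimator
$$\frac1n\sum_{i\le n}Y_i\Big(1+\sum_{j\le N}\frac{x_j\langle X_i,e_j\rangle}{\lambda_j}\Big)$$
has squared bias $O(N^{1-\alpha})$ and variance $O(N/n)$. For Brownian curves this gives the rate $n^{-1/4}$. Under (H.1)(i), no rate faster than $(\log n\log\log n)^{-1/2}$ can be guaranteed.

#### 3.2.1. Application to conditional mode

**Theorem 4.** *Assume* (H.2).

(i) *Under the assumptions of Theorem* 3(i) *and* (H.4), $|\widehat\Theta_n^*-\Theta(x)|=O((\rho_n^*)^{1/2})$ *almost surely.*

(ii) *In the setting of Theorem* 3(ii), *for every sequence of estimators $\widetilde\Theta_n$ there is an affine model under which $r_{n_k}^{-1/2}|\widetilde\Theta_{n_k}-\Theta(x)|\to\infty$ almost surely.*

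***Proof of Theorem 4.*** Part (i) follows from (9). The event (7) includes the error of the mode, so the proof of Theorem 3(ii) also proves (ii). □

## 4. Appendix

### 4.1. Proof of Lemma 1

By (3), if $h_0$ is large enough, then
$$\ell:=\mathbb Ee^{-\|X_1-x\|^2/(2h^2)}=\prod_j\Big(1+\frac{\lambda_j}{h^2}\Big)^{-1/2}\exp\Big(-\frac{x_j^2}{2(h^2+\lambda_j)}\Big)\ge n^{-1/10}.$$
The variables $K_i=K_h(X_i)\in[0,1]$ are i.i.d. by (H.1)(i), and their mean is at least $\ell-1/n$. We claim that the following three bounds hold on an event $\mathcal E$ of probability at least $1-\exp(-n^c)$:
$$\sum_iK_i\ge n\ell/2,\qquad \sup_{t\le3}|\bar G_n(t)-\bar G(t)|\le n^{-2/5},$$
$$\sup_{y\in\mathcal C}\Big|\sum_iK_i\Big\{\frac{\delta_iJ_g(y-T_i)}{\bar G(T_i)}-J_g*f^{X_i}(y)\Big\}\Big|\le n^{3/5}.$$

The first follows from Hoeffding's inequality. In the third, the summands are martingale differences by (H.1)(ii)–(iii). They are bounded by $C/g$ and are $C/g^2$-Lipschitz in $y$. Azuma's inequality on a grid of mesh $1/n$ gives the bound.

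For the second, put $R(u)=\#\{i\le n:T_i\ge u\}$. By (H.3) and Azuma's inequality, $R(3)\ge cn$ except with exponentially small probability. Condition on all $(X_i,Y_i)$. The $C_i$ are then i.i.d. variables censored at fixed times. Let $\mathcal M$ be the compensated counting process of the observed $C_i$. The product-limit identity [7, Section 3.2] states that
$$1-\frac{\bar G_n(t)}{\bar G(t)}=\int_0^t\frac{\bar G_n(u-)}{\bar G(u)R(u)}\,d\mathcal M(u),\qquad t<\max_iT_i.$$
After inserting $\mathbf 1\{R(u)\ge cn\}$, the integral is a martingale on $[0,3]$ whose jumps and predictable variation are at most $C/n$. A martingale with jumps bounded by $B$ and predictable variation bounded by $V$ reaches a level $u>0$ with probability at most $\exp\{-u^2/(2(Bu+V))\}$ [18, Lemma 2.1]. This proves the claim.

On $\mathcal E$, with $\omega_i=K_i/\sum_jK_j$, we obtain uniformly on $\mathcal C$
$$\widehat f_h=\sum_i\omega_i\,J_g*f^{X_i}+O(n^{-1/4}).$$
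Only points with $\|X_i-x\|\le h\sqrt{2\log n}$ contribute. Also $\|J_g*f^x-f^x\|_\infty\le Cg$ and $g+n^{-1/4}=o(h)$. Thus (H.3) gives (4). It also reduces (5) to a bound on $J_g*N$, where
$$N(y)=\sum_i\omega_i\langle A(y),X_i-x-m_h\rangle.$$

Under the probability measure $\ell^{-1}e^{-\|z-x\|^2/(2h^2)}\mu(dz)$, the vector $z-x$ is Gaussian with mean $m_h$ and covariance at most $h^2$ times the identity. By Jensen's inequality, for every $q\ge2$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}|N(y)|^q\big]\le\frac2\ell\,\mathbb E\big[K_1|\langle A(y),X_1-x-m_h\rangle|^q\big]\le C_qh^q.$$
Moreover, $\|J_g*N\|_\infty^q\le Cg^{-1}\int_0^3|N|^q$. Hence
$$\mathbb P\big(\mathcal E,\ \|J_g*N\|_\infty>h(\log n)^{1/8}\big)\le C_q(\log n)^{\alpha-q/8}.$$
Taking $q=8(\alpha+4)$ proves (5). □

### 4.2. Proof of Lemma 2

We first find a thin slab, far from $x$, that can receive the observations without a change in their distances to $x$. We then flatten the slab to a hyperplane by changing signs.

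The first stage uses exponential tilting and a local limit theorem, as is classical for small ball probabilities [13]. Conditional laws on finite-dimensional spheres are defined by restricting the Gaussian density to the sphere.

**Lemma 5.** *Let $U$ have finitely many independent coordinates $U_j\sim N(m_j,v_j)$, with $0<v_j\le2$ and $\sum_j(v_j+m_j^2)\le C_1D$. Suppose that at least $D/C_1$ of the $v_j$ exceed $1/C_1$. Let $p$ be the density of $S=\|U\|^2$. For large $D$ and every unit vector $a$,*
$$\sup p\le CD^{-1/2},\qquad p(\mathbb ES)\ge cD^{-1/2},\qquad \mathbb E\big[\langle a,U-m\rangle^2\mid S=\mathbb ES\big]\le C.$$
*The constants and the threshold for $D$ depend only on $C_1$.*

*Proof.* The characteristic function of $S$ is
$$\Phi(t)=\prod_j(1-2itv_j)^{-1/2}\exp\frac{itm_j^2}{1-2itv_j}.$$
Hence $|\Phi(t)|\le(1+ct^2)^{-cD}$ and $\int(1+Dt^2)|\Phi(t)|\,dt\le CD^{-1/2}$. Fourier inversion gives the first bound.

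We have $\operatorname{Var}S\asymp D$ and, for $|t|\le1/8$,
$$\log\Phi(t)=it\,\mathbb ES-\tfrac12t^2\operatorname{Var}S+O(D|t|^3).$$
Inversion and dominated convergence give $p(\mathbb ES)\sqrt{\operatorname{Var}S}\to(2\pi)^{-1/2}$, uniformly under the hypotheses. Finally,
$$\mathbb E\big[\langle a,U-m\rangle^2e^{itS}\big]=\Phi(t)\Big\{\Big(\sum_j\frac{2itv_ja_jm_j}{1-2itv_j}\Big)^2+\sum_j\frac{a_j^2v_j}{1-2itv_j}\Big\}.$$
Its modulus is at most $C(1+Dt^2)|\Phi(t)|$. Invert and divide by $p(\mathbb ES)$. □

For an integer $D$, let $B_D=\{j\in[D,D^2]:1<|\chi_j|\le2\}$ and $\sigma=\sqrt{\lambda_D}$. For $Z\sim\mu$, put $S=\sigma^{-2}\sum_{j\in B_D}(Z_j-x_j)^2$.

**Lemma 6.** *For large $D$ there is an interval $I$ with $\mathbb P(S\notin I)\le2e^{-cD}$. For each integer $1\le M\le2\log D$, there is a unit vector $a$, supported on $B_D$, with*
$$\langle a,x\rangle\ge cD^{-(\alpha-1)/2}M^{-(\alpha-1)/\alpha}.\tag{10}$$
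*The variable $W=\langle a,Z\rangle/\sigma$ has the following properties, uniformly in $r\in I$.*

(i) *If $M=\lfloor2\log D\rfloor$, then $\mathbb E[W^2\mid S=r]\le C$.*

(ii) *For each $\eta>0$ there is a fixed $M$ such that $\mathbb P(|W|\le C\mid S=r)\ge e^{-\eta D}$ for all large $D$.*

*Proof.* For $j\in B_D$, write $u_j=\lambda_j/\lambda_D\le1$ and $\bar x_j=x_j/\sigma$. Then $u_j\le\bar x_j^2\le4u_j$ and $\sum u_j\le CD$. At least $cD$ of the $u_j$ exceed $c$.

*Step 1: a polynomial inequality.* We show that every polynomial $Q$ of degree at most $M$ with $Q(0)=1$ satisfies
$$\sum_{j\in B_D}\bar x_j^2Q(u_j)^2\ge cDM^{-2+2/\alpha}.\tag{11}$$
Put $\mathcal I=\int_0^1Q(u)^2u^{-1/\alpha}du$. For the weight $u^\nu$ on $[0,1]$, $\nu>-1$, the orthonormal polynomial of degree $m$ has squared value $(2m+\nu+1)\binom{m+\nu}{m}^2$ at zero [17, Chapter IV]. The sum of these values over $m\le M$ is $O(M^{2\nu+2})$. By Cauchy–Schwarz, $\mathcal I\ge cM^{-2+2/\alpha}$.

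Expansion in Legendre polynomials, followed by Markov's inequality for derivatives, gives
$$\sup_{[0,1]}Q^2\le(M+1)^2\mathcal I,\qquad\sup_{[0,1]}|(Q^2)'|\le CM^4\mathcal I.$$
Partition $[D,\infty)$ into consecutive cells $[N,N+\lceil\sqrt N\rceil)$. Those contained in $[D,D^2]$ cover $[D,D^2/2]$. Put $u(s)=(D/s)^\alpha$. If $j$ and $s$ belong to the same cell, then $u_j=u(s)(1+O(D^{-1/2}))$, so
$$u_jQ(u_j)^2\ge\tfrac12u(s)\big\{Q(u(s))^2-CM^4D^{-1/2}\mathcal I\big\}_+.$$
By (H.2)(ii), $B_D$ contains a fixed proportion of each of these cells. Average over $s$, sum over the cells and change variables. The left side of (11) is then at least
$$cD\int_{(2/D)^\alpha}^1Q(u)^2u^{-1/\alpha}du-CD^{1/2}M^4\mathcal I\ \ge\ cD\,\mathcal I\,\big(1-CM^2D^{1-\alpha}-CM^4D^{-1/2}\big).$$
Since $M\le2\log D$, this proves (11).

*Step 2: the direction.* In $\mathbb R^{B_D}$, project $\bar x$ onto the orthogonal complement of the vectors $(\bar x_ju_j^m)_j$, $1\le m\le M$. Let $a$ be the normalized projection. By (11),
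$$\langle a,\bar x\rangle\ge c\sqrt D\,M^{-1+1/\alpha},$$
which is (10). For $N\ge D$, Cauchy–Schwarz on $j\le N$ and on $j>N$ gives
$$\langle a,\bar x\rangle\le2\sqrt N\Big(\sum a_j^2u_j\Big)^{1/2}+C\sqrt D\,(N/D)^{(1-\alpha)/2}.$$
Taking $N=C'DM^{2/\alpha}$ with $C'$ large, we obtain
$$\sum a_j^2u_j\ge cM^{-2}.\tag{12}$$

*Step 3: tilting the distance.* For $|\theta|\le1/2$, let $\mathbb P_\theta$ have density proportional to $e^{-\theta S/2}$. This tilt does not change conditional laws given $S$. Under $\mathbb P_\theta$, the variables $U_j=(Z_j-x_j)/\sigma$, $j\in B_D$, are independent normal, with means $-\bar x_j/(1+\theta u_j)$ and variances $v_j=u_j/(1+\theta u_j)$. Lemma 5 applies uniformly in $\theta$.

We have $\frac d{d\theta}\mathbb E_\theta S=-\frac12\operatorname{Var}_\theta S$ and $\operatorname{Var}_\theta S\asymp D$. Thus, for some $c'>0$,
$$\mathbb E_{1/2}S\le\mathbb ES-2c'D,\qquad\mathbb E_{-1/2}S\ge\mathbb ES+2c'D.\tag{13}$$
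Put $I=[\mathbb ES-c'D,\mathbb ES+c'D]$. Chernoff's bound and $\operatorname{Var}_\theta S\le CD$ give $\mathbb P(S\notin I)\le2e^{-cD}$.

Expand $\theta u_j/(1+\theta u_j)$ to order $M$. The orthogonality of $a$ removes the first $M$ terms, so
$$|\mathbb E_\theta W|=\Big|\sum_ja_j\bar x_j\frac{\theta u_j}{1+\theta u_j}\Big|\le2^{-M}\|\bar x\|\le C2^{-M}\sqrt D.\tag{14}$$
For (i), choose $\theta$ with $\mathbb E_\theta S=r$. The right side of (14) is at most one, and Lemma 5 gives the result.

*Step 4: a second tilt.* Write $m=\mathbb E_\theta W$ and $v=\operatorname{Var}_\theta W$. By (12) and (14),
$$m^2/v\le\eta_MD,\qquad|m|/v\le C\sqrt D,\qquad\text{where }\eta_M=CM^24^{-M}.$$
Let $\mathbb Q_\theta$ be the tilt of $\mathbb P_\theta$ by $e^{-mW/v}$. Under $\mathbb Q_\theta$, the variable $W$ is centred, and
$$\frac{d\mathbb P_\theta}{d\mathbb Q_\theta}=\exp\Big(\frac{mW}v-\frac{m^2}{2v}\Big).$$
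The $U_j$ remain independent, with the same variances. Their mean vector moves by $-(m/v)(a_jv_j)_j$, whose squared norm is at most $2\eta_MD$. If $\eta_M\le1$, Lemma 5 still applies, and the mean of $S$ changes by at most $C\sqrt{\eta_M}\,D$.

Fix $M$ so that this change is at most $c'D$ and $\eta_M\le\min(1,\eta)$. By (13) and continuity, each $r\in I$ is the mean of $S$ under some $\mathbb Q_\theta$. For that $\theta$, Lemma 5 gives $\mathbb Q_\theta(|W|\le C\mid S=r)\ge1/2$. It also shows that the density of $S$ at $r$ under $\mathbb Q_\theta$ is at least $c$ times its density under $\mathbb P_\theta$. Therefore
$$\mathbb P(|W|\le C\mid S=r)\ge c\exp(-\eta D/2-C\sqrt D),$$
which proves (ii). □

We now construct the design.

*Parameters.* Let $D_k=\lceil C_0\log n_k\rceil$. The constant $C_0$ is chosen so that all the bounds $e^{-cD_k}$ below are at most $n_k^{-3}$; their constants do not depend on $k$. Let $(n_k)$ grow so fast that every $D_k$ is large and the blocks $B_{D_k}$ are disjoint.

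Apply Lemma 6 with $D=D_k$. In case (a), use part (ii) with $\eta=1/(4C_0)$. In case (b), use part (i) and Chebyshev's inequality. We obtain $a_k,\sigma_k,S_k,I_k$ and $H_k=C2^{k/2}$ such that
$$\mathbb P\big(|\langle a_k,Z\rangle|\le H_k\sigma_k\mid S_k=r\big)\ge p_k,\qquad r\in I_k.\tag{15}$$
By (10), $\Delta_k\ge c\varepsilon_{n_k}$. Also $\Delta_k^2\le\sum_{j\ge D_k}x_j^2$, so $\Delta_k\le1/64$ when $D_k$ is large.

List the indices with $|\chi_j|\le1$ in increasing order, and let $j(k,l)$ be the one in position $2^{k-1}(2l-1)$. These indices are distinct and lie outside all the blocks. By (H.2), $\lambda_{j(k,l)}\ge c(2^kl)^{-\alpha}$.

Fix $k$ for the notation. For $l\ge D_k$ and $j=j(k,l)$, put $V_l=(Z_j-x_j)/\sqrt{\lambda_j}\sim N(-\chi_j,1)$. Its density is at least $p/2$ on $\{1\le|v|\le2\}$, for an absolute constant $p\in(0,1)$. We may therefore generate $V_l$ as a mixture, independently for each $k$ and $l$. With probability $p$, the index $l$ is called *free* and $V_l$ is uniform on that set. Otherwise $V_l$ has the residual law.

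Put $q=\alpha/2+2$ and, for $l\ge D_k$,
$$d_l=\frac{2^{q+2}}p\,D_k^{q-1}l^{-q},\qquad\gamma_k=H_k\sigma_k\sum_{l\ge D_k}\frac{d_l}{\sqrt{\lambda_{j(k,l)}}},\qquad\beta_{k,j(k,l)}=\frac{H_k\sigma_kd_l}{\gamma_k\sqrt{\lambda_{j(k,l)}}}.$$
Set the other $\beta_{k,j}$ equal to zero. Since $\sigma_k\le CD_k^{-\alpha/2}$,
$$\gamma_k\le CH_k2^{k\alpha/2}D_k\sum_{l\ge D_k}l^{-2}\le CH_k2^{k\alpha/2}=:\Gamma_k.$$

*One observation.* The hidden state at level $k$ consists of a Bernoulli$(p_k)$ variable $E_k$ and fair signs $\zeta_l$, $l\ge D_k$. All these variables are independent, over all levels, and independent of $Z$ and its free indices. We modify $Z$ in two stages.

First, let $\nu_r$ be the law of the block $B_{D_k}$ given $S_k=r$. Let $\nu_r'$ be this law conditioned on the slab in (15). If $S_k=r\in I_k$, redraw the block from
$$\nu_r'\quad\text{if }E_k=1,\qquad\frac{\nu_r-p_k\nu_r'}{1-p_k}\quad\text{if }E_k=0.$$
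The second measure is a probability by (15). If $S_k\notin I_k$, keep the block. Doing this independently for every $k$ gives a vector $Z'\sim\mu$, independent of the hidden signs.

Second, for each $k$, choose new signs at the free indices by the greedy rule familiar from Kakeya's theorem on subsums [11]. Start with
$$t_{D_k}=-\frac{\langle a_k,Z'\rangle}{H_k\sigma_k}-\sum_{l\text{ not free}}\zeta_ld_lV_l.$$
If $l$ is not free, put $t_{l+1}=t_l$. If $l$ is free, replace $V_l$ by $\zeta_l\operatorname{sgn}(t_l)|V_l|$, where $\operatorname{sgn}0=1$, and put
$$t_{l+1}=t_l-\operatorname{sgn}(t_l)\,d_l|V_l|.$$
Call the resulting vector $X$.

Condition on everything except the original signs and the hidden signs at the free indices. All the $t_l$ are then determined. The new signs at the free indices are therefore independent and fair, exactly as the original signs were. Hence $X\sim\mu$. Both stages preserve the distance to $x$, so $\|X-x\|=\|Z-x\|$.

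*The hyperplane.* Consider the two conditions
$$\Big|\sum_{l\text{ not free}}\zeta_ld_lV_l\Big|\le1,\qquad\#\{\text{free indices in }(l,2l]\}\ge pl/2\quad\text{for all }l\ge D_k.\tag{16}$$
The terms of the first sum are independent and symmetric. We have $\mathbb E\cosh(tV_l)\le e^{t^2}$ and $\sum d_l^2\le C/D_k$. Chernoff's bound for this sum, and Hoeffding's inequality for the counts, show that (16) fails with probability at most $Ce^{-cD_k}$.

Suppose that (16) holds, $E_k=1$ and $S_k\in I_k$. Then $|t_{D_k}|\le2$. Put $s_l=\sum_{m\ge l,\ m\text{ free}}d_m|V_m|$. We have
$$s_{l+1}\ge(pl/2)\,d_{2l}=p2^{-q-1}l\,d_l.$$
Thus $s_{D_k}\ge2$ and, as $D_k$ is large, $s_{l+1}\ge2d_l$ for all $l\ge D_k$.

It follows by induction that $|t_l|\le s_l$. Indeed, at a free index,
$$|t_{l+1}|=\big||t_l|-d_l|V_l|\big|\le\max\{s_l-d_l|V_l|,\ 2d_l\}\le s_{l+1}.$$
So $t_l\to0$. For the new values of $V_l$, this says
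$$\langle a_k,X\rangle+H_k\sigma_k\sum_l\zeta_ld_lV_l=0.$$
This is the equation $P_k(X)=0$, with $\zeta_{k,j(k,l)}=\zeta_l$.

*The sequence.* Let the hidden states of the different levels evolve as independent stationary Markov chains. At each time, the state of level $k$ is redrawn with probability $n_k^{-3}$ and is otherwise kept. At time $i$, apply the construction to the current hidden states and to fresh independent copies of $Z$ and of the auxiliary randomness. This defines $X_i$.

Each chain is mixing, and mixing is preserved by countable independent products and by factors. So $(X_i)$ is stationary and mixing. Its distance to $x$ at time $i$ depends only on the fresh copy of $Z$. The design is therefore admissible.

Define (6) using the hidden signs at time $1$. Let $\Omega_k$ be the event that

- $E_k=1$ at time $1$;
- level $k$ is not redrawn up to time $2n_k$;
- $S_k\in I_k$ and (16) hold at all times $i\le2n_k$.

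A union bound gives $\mathbb P(\Omega_k)\ge p_k-Cn_k^{-2}$. On $\Omega_k$, we have $P_k(X_i)=0$ for all $i\le2n_k$. □

### 4.3. Proof of Lemma 3

*The models.* Fix a smooth density $f_0$, supported in $[0,4]$, with positive mass on $[3,4]$ and equal to $1/2-(y-3/2)^2$ on $\mathcal C$. Fix a smooth odd function $\psi$, supported in $[-2,2]$, with $\psi(u)=u$ on $[-1,1]$. Put $g_k=\sqrt{\Delta_k}\le1/8$ and
$$\psi_{k,m}(y)=\psi\Big(\frac{y-3/2}{g_k}-m\Big),\qquad m\in\mathbb Z,\quad|m|\le\frac1{4g_k}.$$
These functions have integral zero and are supported in $\mathcal C$. For each $k$, at most four of them are nonzero at any point.

For a sequence $\xi=(\xi_0,\xi_1,\dots)$, set
$$\Lambda_k(\xi;z)=\xi_0\langle a_k,z\rangle+\sum_{j\ge1}\xi_j\sqrt{\beta_{k,j}}\,(z_j-x_j).$$
If all $|\xi_j|\le2$, this affine function of $z$ has gradient of norm at most $4$. Its value at $x$ is $\xi_0g_k^2$. Given one such sequence $\xi^{k,m}$ for each pair $(k,m)$, define
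$$f^z(y)=f_0(y)+c_0\sum_k2^{-k}\sum_m\psi_{k,m}(y)\,\Lambda_k(\xi^{k,m};z),\qquad\|z-x\|\le1,$$
and $f^z=f_0$ otherwise.

Choose $c_0>0$ small, depending only on $\psi$. Then every $f^z$ is a density. The contribution of level $k$ to $f^x$ has first derivative bounded by $2^{-k}g_k/2$ and second derivative bounded by $2^{-k}$. Consequently $f^x$ is twice continuously differentiable, and
$$-3\le(f^x)''\le-1\ \text{ on }\mathcal C,\qquad|\Theta(x)-3/2|\le1/32.\tag{17}$$
All these models are affine models in the sense of Section 3.

Under $\Pi$, let all the coordinates $\xi_j^{k,m}$ be independent, with density $\cos^2(\pi u/2)$ on $[-1,1]$. The square root of this density has a derivative of $L^2$ norm $\pi/2$. The squared Hellinger distance is subadditive over products. So translating one sequence $\xi^{k,m}$ by $v\in\ell^2$ changes its law by at most
$$(\pi/2)\|v\|_2\quad\text{in total variation}.\tag{18}$$

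*Indistinguishable alternatives.* Fix $k$ and $n\le2n_k$. Condition on all the variables of Lemma 2, at a point of $\Omega_k$, and on the parameters of the other levels.

Let $y^\circ$ be the mode when level $k$ is deleted, and let $3/2+mg_k$ be a centre nearest to $y^\circ$. By (17), this $m$ is an allowed index. For every value of the level $k$ parameters, $|\Theta(x)-y^\circ|\le g_k/2$. The mode thus always lies in the interval where $\psi_{k,m}'=1/g_k$. Condition also on all the level $k$ parameters except $\xi=\xi^{k,m}$.

The sequence $\xi^*=(1,(\gamma_k\zeta_{k,j}\sqrt{\beta_{k,j}})_j)$ satisfies $\Lambda_k(\xi^*;\cdot)=P_k$ and $\|\xi^*\|_2\le1+\Gamma_k$. Put $\theta=4^{-k}/(1+\Gamma_k)$ and consider
$$\xi+t\theta\xi^*,\qquad t=1,\dots,2^k.$$
Each translation has norm at most $2^{-k}$, so all coordinates stay in $[-2,2]$. Since $P_k(X_i)=0$ for $i\le n$, these $2^k$ models give exactly the same conditional law to the data.

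Put $\kappa_k=c_02^{-k}\theta$. For two of these models, the densities $f^x$ are at least $\kappa_k\Delta_k$ apart in supremum norm. At the mode of one, the derivative of the other has modulus at least $\kappa_k\Delta_k/g_k$. By (17), their modes are at least $\kappa_k\sqrt{\Delta_k}/3$ apart.

Take $c_k=c(\kappa_k/7)^2$, with $c$ from Lemma 2. Then $c_k\varepsilon_{n_k}\le(\kappa_k/7)^2\Delta_k$, and $c_k$ does not depend on $(n_k)$.

Consider either of the two losses in (7). Let $\mathsf s(\xi)$ be the conditional probability, under the parameter $\xi$, that this loss is at most $c_k\varepsilon_{n_k}$. A given estimate can achieve this accuracy for at most one of the $2^k$ models. Hence $\sum_t\mathsf s(\xi+t\theta\xi^*)\le1$. Integrating over $\xi$ and using (18), we find
$$\int\mathsf s\,d\Pi\le2^{-k}+(\pi/2)2^{-k}\le3\cdot2^{-k}.$$
Adding the bounds for the two losses and removing the conditioning proves (7). □

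For Remark 1, use one sequence $\xi^k$ at each level and the regression function $m(z)=\sum_k2^{-k}\Lambda_k(\xi^k;z)$. On $\Omega_k$, the same translations leave every $m(X_i)$, $i\le2n_k$, unchanged. They separate the values $m(x)$ by at least $2^{-k}\theta\Delta_k$. So (7) holds for the absolute error in $m(x)$, and the proofs of Theorems 1(ii) and 3(ii) apply unchanged.

## References

1. S. Ayad, A. Laksaci, S. Rahmani and R. Rouane, On the local linear modelization of the conditional density for functional and ergodic data, *Metron*, **78** (2020), 237-254.

2. M. Birke and T. Greger, Bias reduction for nonparametric estimators applied to functional data analysis, arXiv:2511.16389 (2025).

3. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

4. T. T. Cai and P. Hall, Prediction in functional linear regression, *Ann. Statist.*, **34** (2006), 2159-2179.

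5. G. Chagny and A. Roche, Adaptive and minimax estimation of the cumulative distribution function given a functional covariate, *Electron. J. Stat.*, **8** (2014), 2352-2404.

6. M.-Y. Cheng, T. Huang, P. Liu and H. Peng, Bias reduction for nonparametric and semiparametric regression models, *Statist. Sinica*, **28** (2018), 2749-2770.

7. R. D. Gill, *Censoring and Stochastic Integrals*, Mathematical Centre Tracts 124, Amsterdam, 1980.

8. L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

9. L. Györfi, G. Morvai and S. Yakowitz, Limits to consistent on-line forecasting for ergodic time series, *IEEE Trans. Inform. Theory*, **44** (1998), 886-892.

10. M. Jirak, A. Kneip, A. Meister and M. Pahl, Nonparametric local polynomial regression for functional covariates, arXiv:2504.05819 (2025).

11. S. Kakeya, On the partial sums of an infinite series, *Sci. Rep. Tôhoku Imp. Univ.*, **3** (1914), 159-164.

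12. N. Laïb and D. Louani, Rates of strong consistencies of the regression function estimator for functional stationary ergodic data, *J. Statist. Plann. Inference*, **141** (2011), 359-372.

13. M. A. Lifshits, On the lower tail probabilities of some random series, *Ann. Probab.*, **25** (1997), 424-442.

14. A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, *Electron. J. Stat.*, **6** (2012), 1745-1778.

15. A. B. Nobel, Limits to classification and regression estimation from ergodic processes, *Ann. Statist.*, **27** (1999), 262-273.

16. R. Rouane, S. Ayad, A. Laksaci and S. Rahmani, Local linear estimation for ergodic data under random censorship model in high dimensional statistics, *Bull. Inst. Math. Acad. Sin. (N.S.)*, **18** (2023), 15-39.

17. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

18. S. van de Geer, Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, *Ann. Statist.*, **23** (1995), 1779-1801.

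## Appendix (continued)

### 4.4. Proof of Lemma 4

We use a Fejér-type kernel built from the classical Chebyshev rational functions; see [3]. Put $N=M(M+1)/2$ and
$$B(t)=\prod_{m=1}^M\frac{1+imt}{1-imt},\qquad\widetilde F(t^2)=\frac{\sin^2\big(\sum_{m\le M}\arctan mt\big)}{N^2t^2}=\frac{2-B(t)-B(t)^{-1}}{4N^2t^2}.$$
Then $\widetilde F(0)=1$ and $0\le\widetilde F(s)\le\min\{1,1/(N^2s)\}$ for $s>0$.

The function $\widetilde F$ is rational in $s=t^2$ and vanishes at infinity. Its only poles are simple and lie at $s=-1/l^2$, $1\le l\le M$. As $t\to-i/l$,
$$(1+l^2t^2)B(t)\to4\prod_{m\ne l}\frac{l+m}{l-m},\qquad B(t)^{-1}\to0.$$
Therefore $(1+l^2s)\widetilde F(s)\to w_l$ as $s\to-1/l^2$. Partial fractions give $\widetilde F=F$. This proves $\sum_lw_l=1$ and the bounds on $F$.

Finally,
$$\prod_{m\ne l}\Big|\frac{l+m}{l-m}\Big|=\frac{(M+l)!}{2\,l!\,l!\,(M-l)!}\le3^{M+l}\le9^M,$$
and $\sum_ll^2\le N^2$. Hence $\sum_l|w_l|\le9^M$. □
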